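\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{informal}{Informal Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\sign}{\operatorname{sign}}

\title{Universal Alignment without an Oracle Selector:\\ Test-Time Scaling under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai and Zheng showed that one language model can serve a diverse population by generating $k$ responses, with loss $1/(k+1)$, provided that each user's favorite among them is identified without error. We remove this assumption. Our selector sees only an arbitrary signal about the user and must show a single response. The goal is that no rival model wins a majority in any group of users that the signal can identify. We measure the shortfall by a \emph{deficit}, which equals Cai and Zheng's loss when the signal is perfect.

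Preferences conditioned on a signal can be cyclic, and for general cyclic preferences the optimal deficit is $k^{-1/2}$ up to logarithms. We prove that the cycles caused by uncertainty about rational users cost much less. For every random utility population and every signal, one single-output policy, followed by a maximal lottery over its $k$ samples, has deficit $O(\log^2 k/k)$. For mixtures of Plackett--Luce preferences with bounded rewards, the optimal deficit is $\Theta(\log k/k)$. These bounds do not depend on the number of responses or signals. We also show that selection can be done once per user instead of once per prompt. With no signal at all, $\widetilde\Theta(\varepsilon^{-3})$ pairwise comparisons per user are necessary and sufficient for deficit $\varepsilon$.
\end{abstract}

\section{Introduction}
Users of a large language model disagree about what a good response is, and training a separate model for each of them is too costly. Cai and Zheng~\cite{CZ} proposed to address this through test-time scaling. In their framework of \emph{asymptotic universal alignment} (U-alignment), one model generates $k$ responses and the user keeps the best. They proved that a suitably trained model has win rate at least $k/(k+1)$ against every single-output rival.

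This guarantee relies on an oracle for selection. A user will rarely read $k$ responses, so a deployed system must choose on her behalf from a profile or a history of interactions. Such data never determines her ranking. Cai and Zheng leave the design of reliable and scalable selection as an open direction. The issue is serious: with an uninformed selector, the win rate of their policy can tend to zero as $k$ grows (Proposition~\ref{prop:mpne}). We therefore ask:
\begin{center}
\emph{Can a single model approach universal alignment when the selector\\ has only partial information about the user, and at what rate?}
\end{center}
We show that it can, whatever the information is, and that the rate $1/k$ survives up to logarithmic factors.

\subsection{Our Model and Results}
\subsubsection{Selectors and the Alignment Deficit}
Fix a prompt and a finite response set $\Y$. A random user comes with a \emph{signal} $z$, which records what the system knows about her. The \emph{margin} of $a$ over $b$ given $z$ is
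\[
M_z(a,b)=\Pr[a\succ b\mid z]-\Pr[b\succ a\mid z],
\]
extended linearly to lotteries. A policy generates a \emph{slate} $S\in\Y^k$ without seeing $z$. A \emph{selector} maps $(z,S)$, possibly at random, to a lottery $q$ on the slate, and the user is shown one draw from $q$. We write $x_+=\max\{x,0\}$.

\begin{definition}[Deficit and Group Gap]
The \emph{deficit} and the \emph{group gap} of a policy and a selector are
\[
\Def=\max_{y\in\Y}\E\big[M_z(y,q)_+\big],\qquad
\Gap=\max_{y\in\Y}\max_{G}\E\big[\one\{z\in G\}\,M_z(y,q)\big],
\]
where $G$ ranges over all sets of signals.
\end{definition}

Allowing randomized rivals changes neither quantity, and $\Gap\le\Def$. Hence in every group of signals of probability $\alpha$, the response shown has win rate at least $\frac12-\frac{\Def}{2\alpha}$ against every rival, with ties counted as one half. The benchmark $\frac12$ is what one obtains by running Nash learning from human feedback (NLHF) separately for every signal, and no system can guarantee more for arbitrary signals.

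If $z$ reveals the user's ranking and the selector picks her favorite, then $M_z(y,q)_+$ indicates that $y$ beats the whole slate. In that case $1-\Def$ is exactly the win rate studied in~\cite{CZ}.

\subsubsection{Our Results}
The \emph{Nash selector} returns an equilibrium of the $k\times k$ zero-sum game that $M_z$ induces on the slate. It is \emph{slate-based}, meaning that it uses $z$ only through this matrix. The restriction separates selection from training a model for each signal, which would use $M_z$ on all of $\Y$.

\begin{informal}
For every population and every signal, there is a single-output policy whose $k$ independent samples, combined with the Nash selector, have the deficit in the middle column. In the worst case, no policy and slate-based selector improve on the right column, even for the group gap.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
Preferences & Upper bound & Lower bound\\
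\midrule
Plackett--Luce mixtures, bounded rewards & $O(\log k/k)$ & $\Omega(\log k/k)$\\
Rankings, or any random utility model & $O(\log^2k/k)$ & $\Omega(\log k/k)$\\
Arbitrary, possibly intransitive, users & $O(\log k/\sqrt k)$ & $\Omega(1/\sqrt{k\log k})$\\
\bottomrule
\end{tabular}
\end{center}
\end{informal}
The formal statements are Theorems~\ref{thm:main} and~\ref{thm:lower}. The first two rows are the main contribution, and the third shows that they depend on the rationality of individual users.

\paragraph{Faster than the Sampling Rate.}
The selector may have to mix over most of the slate. It then fits about $k$ weights to $k$ samples, and standard uniform convergence gives an error of about $k^{-1/2}$. We show that a lottery unbeaten on a random slate loses to a fresh sample by only $O(\gamma\log k/k)$, where $\gamma$ is a factorization norm of the margin matrix (Theorem~\ref{thm:fresh}). Transitivity is lost when we average over the users who share a signal, but a bound on a norm is preserved.

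\paragraph{Training for the Selector.}
The policy is a symmetric equilibrium of a game in which each response is paid its positive margin over the selector's output. Self-play approaches the guarantee (Proposition~\ref{prop:selfplay}), and errors in the selector's preference model enter additively.

\paragraph{Selecting Once per User.}
The same theorem applies when the objects being selected are entire policies. Each new user compares $\widetilde O(1/\varepsilon)$ sampled policies on $\widetilde O(\varepsilon^{-3})$ of her prompts. Afterwards she is served one response per prompt, with deficit $\varepsilon$ for her margins averaged over prompts. The exponent $3$ is optimal among all adaptive procedures (Theorem~\ref{thm:once}).

\subsection{Related Works}
\paragraph{Social Choice Theory}
Maximal lotteries are due to Kreweras and Fishburn~\cite{Fish}. Stable lotteries~\cite{CJMW}, their product form~\cite{CRTW}, and U-alignment~\cite{CZ} evaluate a slate by each voter's favorite member, which is our case of a perfect signal. Our passage from a bound against fresh samples to a bound against all rivals is the equilibrium argument of~\cite{CZ}.

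For one known electorate, $O(\varepsilon^{-2})$ samples from a maximal lottery yield an $\varepsilon$-maximal lottery~\cite{CRW}; see~\cite{CGRW} for stable lotteries. That guarantee holds even against a rival who sees the samples. Ours concerns a rival who does not, as in~\cite{CZ}, and it serves arbitrarily many electorates with one slate of size $\widetilde O(1/\varepsilon)$.

\paragraph{Game-Theoretic Alignment and Selection}
NLHF~\cite{Munos,Swamy} trains a maximal lottery for the whole population. Hosseini, Mandal and Zhang~\cite{HMZ} bring equilibrium selection to inference time. They fix a reference policy and bound the duality gap by the error of the preference model and a coverage coefficient. We train the policy for a population of signals and need no coverage assumption. Dud\'ik et al.~\cite{Dudik} learn maximal lotteries from comparisons, and we use their sparring method in Section~\ref{sec:once}.

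\paragraph{Information-Theoretic Generalization}
Our proof uses the paired-sample construction of Steinke and Zakynthinou~\cite{SZ} and measures information at every scale, in the spirit of~\cite{AAV}. Lemma~\ref{lem:area} combines the I-MMSE formula~\cite{GSV} with a known relation between least-squares error and Gaussian width~\cite{Chat,PZ,Zadik}. The new step is Lemma~\ref{lem:half}, which turns this information bound into a near-$1/k$ bound on one-sided violations.

\section{Preliminaries}
All signal spaces are finite. A single-output policy is a lottery $\pi\in\Delta(\Y)$, and $\pi^{\otimes k}$ generates $k$ independent samples. Our lower bounds allow any distribution over slates. Until Section~\ref{sec:once} we treat each prompt separately. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\subsection{Preferences}
A \emph{margin matrix} is a skew-symmetric $M:\Y\times\Y\to[-1,1]$. It is a \emph{random utility} matrix if $M(a,b)=\E\sign(V_a-V_b)$ for some random vector $V\in\mathbb R^{\Y}$. This includes populations of rankings and all the random utility models of~\cite{CZ}. A special case is a \emph{Plackett--Luce (PL) mixture with range $H$}, where
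\[
M(a,b)=\E\tanh\big((r(a)-r(b))/2\big)
\]
for a random reward $r:\Y\to[0,H]$. A population belongs to one of these classes if every $M_z$ does. Conditioning on information about $V$, or about $r$, preserves the respective class.

\begin{definition}[Factorization Norm]
Let $\gamma_n(M)$ be the least $\gamma$ such that for all $y_1,\dots,y_n\in\Y$, repetitions allowed, there are Euclidean vectors with $\|u_i\|\le1$, $\|v_j\|\le\gamma$ and $M(y_i,y_j)=\langle u_i,v_j\rangle$.
\end{definition}
This is the largest $\gamma_2$ norm of an $n\times n$ submatrix. As $\gamma_2$ is a norm~\cite{LMSS}, $\gamma_n$ is convex and homogeneous in $M$. The following estimates are standard, and Appendix~\ref{app:pre} proves them.

\begin{proposition}\label{prop:norm}
Every margin matrix has $\gamma_n\le\sqrt n$. Random utility matrices have $\gamma_n\le\lceil\log_2n\rceil$. PL mixtures with range $H$ have $\gamma_n\le C\ln(2+H)$.
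\end{proposition}

\subsection{Selection Methods}
A selector is \emph{$\delta$-accurate} if, for every slate $S$,
\[
\E\Big[\max_{s\in S}M_z(s,q)\Big]\le\delta,
\]
where the expectation is over $z$ and the selector's randomness. The maximum is nonnegative because $M_z(q,q)=0$. By the minimax theorem some $q$ makes it zero, and a \emph{Nash selector} returns any such $q$. This takes one linear program of size $k$. If the program is solved for a skew-symmetric estimate $\widehat M_z$, the selector is $\delta$-accurate with $\delta=\E\max_{a,b}|\widehat M_z(a,b)-M_z(a,b)|$.

The \emph{Borda selector} returns a response with the largest average margin against the slate. This is the choice made by a Bradley--Terry reward fitted to the slate's comparisons~\cite{SLH}.

\section{Limits of Existing Policies and Selectors}
Under partial information, both the policy and the selector need to change. The proofs for this section are in Appendix~\ref{app:limits}.

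\begin{proposition}[Training for an Oracle Selector]\label{prop:mpne}
For every $\eta\in(0,1)$ and all large $k$, there are a population of rankings, a response $y^*$, and a symmetric equilibrium $\pi$ of the $(k+1)$-player game of~\cite{CZ} with the following property. If the signal is constant, then every selector applied to $\pi^{\otimes k}$ has win rate at most $\eta$ against $y^*$.
\end{proposition}

\begin{proposition}[Selecting by a Fitted Reward]\label{prop:borda}
For every $k$, there are a population of rankings and a signal for which every policy, combined with the Borda selector, has $\Gap\ge1/160$.
\end{proposition}

The first failure occurs because the equilibrium drops a response that everyone ranks highly, in favor of responses that only an oracle could exploit. The second occurs because a response can earn the highest score by beating poor responses decisively while losing to good ones.

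\section{U-Alignment via Nash Selection}
\subsection{Generalization from a Random Slate}
We first bound the loss against a fresh sample from the policy itself. The bound holds for every policy and every method of selection.

\begin{theorem}[Fresh-Sample Bound]\label{thm:fresh}
Let $k\ge2$, let $\gamma_{2k}(M)\le\gamma$, and let $\pi\in\Delta(\Y)$. Draw $S\sim\pi^{\otimes k}$, let $q$ be any random lottery on $S$, and draw $y\sim\pi$ independently of $(S,q)$. Then
\[
\E\big[M(y,q)_+\big]\le\E\Big[\max_{s\in S}M(s,q)\Big]+\frac{45\,\gamma\ln(4k)}{k}.
\]
\end{theorem}

A response that beats an exact equilibrium $q$ cannot belong to the slate. Each such violation therefore reveals information about the slate, and a violation of size $t$ still does so after adding noise somewhat smaller than $t$. The first lemma bounds the information available across all noise levels. Mutual information is measured in nats.

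\begin{lemma}\label{lem:area}
Let $K\subset\mathbb R^d$ be the convex hull of $m$ points of norm at most $D$. Let $W$ be a random point of $K$, and let $Z$ be an independent standard Gaussian vector. Then
\[
\int_0^\infty I(W;W+tZ)\,dt\le2D\sqrt{2\ln m}.
\]
\end{lemma}
\begin{proof}
Let $e(r)$ be the minimum mean squared error for estimating $W$ from $rW+Z$. The I-MMSE formula~\cite{GSV} states that $I(W;sW+Z)=\int_0^s r\,e(r)\,dr$. Substituting $t=1/s$ and exchanging the integrals gives
\[
\int_0^\infty I(W;W+tZ)\,dt=\int_0^\infty s^{-2}\int_0^s r\,e(r)\,dr\,ds=\int_0^\infty e(r)\,dr .
\]
Let $x_r$ be the projection of $W+Z/r$ onto $K$. It is an estimator, so $e(r)\le\E\|x_r-W\|^2$. It also attains the maximum in
\[
F(r)=\max_{x\in K}\Big\{\langle Z,x-W\rangle-\tfrac r2\|x-W\|^2\Big\}.
\]
The function $F$ is convex and nonnegative, and $-\frac12\|x_r-W\|^2$ is a subgradient at $r$. Hence $\int_0^\infty\|x_r-W\|^2dr\le2F(0)$. Finally, $\E F(0)=\E\max_{x\in K}\langle Z,x\rangle\le D\sqrt{2\ln m}$.
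\end{proof}

\begin{lemma}\label{lem:half}
Let $K$ be as in Lemma~\ref{lem:area}, let $k\ge2$, and let $u_{i,b}$, for $i\in[k]$ and $b\in\{0,1\}$, be fixed vectors of norm at most $1$. Let $B$ be uniform on $\{0,1\}^k$. Suppose that a random point $W\in K$ satisfies $\langle u_{i,B_i},W\rangle\le0$ for all $i$ almost surely. Then
\[
\sum_{i=1}^k\E\big[\langle u_{i,1-B_i},W\rangle_+\big]\le20D\sqrt{\ln k\,\ln m}+5D .
\]
\end{lemma}
\begin{proof}
Write $X_i=\langle u_{i,1-B_i},W\rangle$ and $\theta=\sqrt{2\ln k}$. A standard Gaussian exceeds $\theta$ with probability at most $1/k$. Fix $t>0$ and put $W_t=W+tZ$, with $Z$ independent of $(B,W)$.

We guess $B_i$ from $W_t$ as follows. Call $b$ \emph{flagged} if $\langle u_{i,b},W_t\rangle>\theta t$. If exactly one bit is flagged, guess the other one. Otherwise abstain. The true bit is flagged with probability at most $1/k$. When $X_i>2\theta t$, the other bit is unflagged with probability at most $1/k$. Thus
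\[
\Pr[\text{wrong}]\le\tfrac1k,\qquad\Pr[\text{correct}]\ge\Pr[X_i>2\theta t]-\tfrac2k .
\]
Let $\psi(B_i,W_t)$ equal $\ln\frac32$ for a correct guess, $\ln\frac12$ for a wrong guess, and $0$ for an abstention. If $B_i$ were independent of $W_t$, we would have $\E e^\psi=1$. The Donsker--Varadhan inequality therefore gives
\[
I(B_i;W_t)\ge\E\psi\ge\tfrac25\Pr[X_i>2\theta t]-\tfrac2k .
\]
Independence of the bits and data processing give $\sum_iI(B_i;W_t)\le I(B;W_t)\le I(W;W_t)$. Consequently,
\[
\sum_{i=1}^k\Pr[X_i>2\theta t]\le\tfrac52I(W;W_t)+5 .
\]
Since $X_i\le D$, integrating over $x=2\theta t\in(0,D)$ yields
\[
\sum_{i=1}^k\E(X_i)_+\le5\theta\int_0^\infty I(W;W_t)\,dt+5D .
\]
Lemma~\ref{lem:area} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fresh}]
Draw $2k$ independent responses $y_{i,b}\sim\pi$ and an independent uniform $B\in\{0,1\}^k$. Set $S=(y_{i,B_i})_{i\le k}$, and generate $q$ from its conditional law given $S$. Each unused response $y_{i,1-B_i}$ has law $\pi$ and is independent of $(S,q)$. Let $\Delta=\max_{s\in S}M(s,q)$, which lies in $[0,\gamma]$.

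Condition on the $2k$ responses, and factor their margin matrix with $\|u_{i,b}\|\le1$ and $\|v_{i,b}\|\le\gamma$. Writing $q_i$ for the weight of the $i$th slate entry, define
\[
u'_{i,b}=\tfrac1{\sqrt2}(u_{i,b},1),\qquad W=\sqrt2\Big(\sum_iq_iv_{i,B_i},\,-\Delta\Big).
\]
Then $\|u'_{i,b}\|\le1$ and $\langle u'_{i,b},W\rangle=M(y_{i,b},q)-\Delta$, which is nonpositive for $b=B_i$. Moreover, $W$ lies in the convex hull of the $4k$ points $\sqrt2(v_{i,b},0)$ and $\sqrt2(v_{i,b},-\gamma)$. These have norm at most $2\gamma$ and do not depend on $B$. Applying Lemma~\ref{lem:half} and removing the conditioning,
\[
k\,\E\big[(M(y,q)-\Delta)_+\big]\le40\gamma\ln(4k)+10\gamma\le45\gamma\ln(4k).\qedhere
\]
\end{proof}

\subsection{The Selector-Aware Alignment Game}
We now choose the policy so that no rival does better than its own fresh sample.

\begin{definition}[Selector-Aware Alignment Game]
Fix a selector. For $y\in\Y$ and $\pi\in\Delta(\Y)$, let $U(y,\pi)=\E[M_z(y,q)_+]$, where $q$ is selected from $S\sim\pi^{\otimes k}$. A \emph{symmetric equilibrium} is a policy $\pi$ supported on the maximizers of $U(\cdot,\pi)$.
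\end{definition}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $k\ge2$, and suppose that $\gamma_{2k}(M_z)\le\gamma$ for all $z$. For every $\delta$-accurate selector, a symmetric equilibrium exists. For every such equilibrium $\pi$, the policy $\pi^{\otimes k}$ satisfies
\[
\Def\le\delta+\frac{45\,\gamma\ln(4k)}{k}.
\]
In particular, the Nash selector has deficit $O(\log^2k/k)$ for random utility populations, $O(\log(2+H)\log k/k)$ for PL mixtures with range $H$, and $O(\log k/\sqrt k)$ for arbitrary preferences.
\end{theorem}
\begin{proof}
The selector is fixed, so each $U(y,\cdot)$ is a polynomial. The correspondence $\pi\mapsto\Delta(\arg\max_yU(y,\pi))$ thus has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point. At any fixed point,
\[
\Def=\max_yU(y,\pi)=\E_{y\sim\pi}U(y,\pi).
\]
Apply Theorem~\ref{thm:fresh} to each $M_z$ and average over $z$, which is independent of the slate. The three special cases follow from Proposition~\ref{prop:norm}.
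\end{proof}

\begin{remark}
Suppose that the relation $M_z(a,b)>0$ is a linear order for every $z$. The Nash selector then picks the top response of the slate. A fresh sample is strictly above it with probability at most $1/(k+1)$, so the same equilibrium has $\Def\le1/(k+1)$. For perfect signals this is the game and the guarantee of~\cite{CZ}.
\end{remark}

\subsection{Tightness of the Rates}
\begin{theorem}[Lower Bounds]\label{thm:lower}
For all large $k$, there are populations with signals on which every policy and every slate-based selector satisfy:
\begin{enumerate}
\item[(a)] $\Gap\ge c\ln k/k$, where the population is a PL mixture with range $2$;
\item[(b)] $\Gap\ge c/\sqrt{k\ln k}$, where the margin matrices are unrestricted.
\end{enumerate}
\end{theorem}
The proofs are in Appendix~\ref{app:main}. Part (a) matches Theorem~\ref{thm:main} for every fixed $H\ge2$, and it shows that partial information has an unbounded price relative to the oracle rate $1/(k+1)$. In the construction, a majority cycle forces the selector to use one of many similar responses. All but one have a rare counter-response, and a slate of size $k$ misses too many of the counters to identify the safe one.

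\subsection{Guarantees for Self-Play}
Start from the uniform policy $\pi_1$. In round $t$, draw a signal $z_t$ and a slate from $\pi_t^{\otimes k}$, and let the selector return $q_t$. Update
\[
\pi_{t+1}(y)\propto\pi_t(y)\,2^{g_t(y)},\qquad g_t(y)=M_{z_t}(y,q_t)_+ .
\]
As in~\cite{CZ}, the final policy picks $t\in[T]$ uniformly and samples from $\pi_t^{\otimes k}$.

\begin{proposition}\label{prop:selfplay}
Let $\varepsilon$ be the bound in Theorem~\ref{thm:main}. Over the randomness of training, the final policy has $\E[\Def]\le2\varepsilon+4\ln|\Y|/T$.
\end{proposition}
Thus $O(\varepsilon^{-1}\log|\Y|)$ sampled signals suffice for deficit $O(\varepsilon)$.

\section{Extension to One-Time Selection}\label{sec:once}
We now drop both the signal and the need to generate $k$ responses for each prompt. Let $\X$ be a finite set of prompts. A user $z$ has her own distribution over prompts and a random utility matrix $M_{z,x}$ for each prompt $x$. A \emph{persona} is a map $h:\X\to\Y$, and her margin between two personas is
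\[
M_z(h,h')=\E_x\big[M_{z,x}(h(x),h'(x))\big].
\]
This relation can be cyclic even if she has a fixed ranking for every prompt.

A \emph{comparison} shows her $h(x)$ and $h'(x)$ on a fresh prompt and records her choice, with ties broken by a coin. Given $z$, it is an independent sign with mean $M_z(h,h')$. A \emph{personalization procedure} knows the population but not $z$. It makes $T$ adaptive comparisons and outputs a lottery $q$ over personas, which serves all her later prompts. Its deficit is $\max_h\E[M_z(h,q)_+]$. Every single-output policy is a mixture of personas, so this covers all single-output rivals.

\begin{theorem}[The Cost of Personalization]\label{thm:once}
Let $\varepsilon>0$ be sufficiently small.
\begin{enumerate}
\item[(a)] Every population admits a procedure with deficit at most $\varepsilon$ that samples $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ personas and makes $O(\varepsilon^{-3}\log^3(1/\varepsilon))$ comparisons.
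\item[(b)] For some population, every procedure with deficit at most $\varepsilon$ needs $\Omega(\varepsilon^{-3}/\log^2(1/\varepsilon))$ comparisons. This holds with one prompt and PL mixtures with range $2$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof of (a)]
Give each persona the utility of its response to a random prompt. This shows that $M_z$ is a random utility matrix on $\Y^{\X}$.

On a slate of $k$ personas we use sparring~\cite{Dudik}. Let $R_t$ be independent skew-symmetric matrices of potential comparison outcomes, with mean $M_z$ and zero diagonal. Two copies of Exp3.P independently choose $a_t$ and $b_t$, and receive $R_t(a_t,b_t)$ and $R_t(b_t,a_t)$. Each has expected regret $O(\sqrt{kT\ln k})$ against the best arm in hindsight, even for adaptive rewards~\cite[Chapter~3]{BC}. Their rewards sum to zero, so
\[
\E\max_{s\in S}\sum_{t\le T}\big(R_t(s,a_t)+R_t(s,b_t)\big)\le C\sqrt{kT\ln k}.
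\]
By Azuma's inequality, replacing $R_t$ by $M_z$ adds $O(\sqrt{T\ln k})$. Returning the empirical distribution of the $2T$ choices is therefore a $C\sqrt{k\ln k/T}$-accurate selector. Theorem~\ref{thm:main} supplies a distribution over personas with
\[
\Def\le C\sqrt{k\ln k/T}+C\ln^2k/k .
\]
Take $k$ of order $\varepsilon^{-1}\log^2(1/\varepsilon)$ and $T$ of order $\varepsilon^{-2}k\ln k$.
\end{proof}

Part (b) is proved in Appendix~\ref{app:once}. Recognizing one good persona takes about $\varepsilon^{-2}$ comparisons, and cycles in the user's preferences force the procedure to mix over about $1/\varepsilon$ good ones.

\section{Conclusion and Discussion}
Universal alignment does not require knowing each user's favorite response. For random utility users, one policy and an equilibrium computation on its samples approach the guarantee of a separate NLHF model for every signal, at rate $1/k$ up to logarithms. The selection can also be learned once per user, from a number of comparisons that is independent of the numbers of prompts and responses.

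\paragraph{Limitations and discussions.}
For general random utility models, our upper and lower bounds differ by a factor of $\log k$. The bounds on comparisons also match only up to logarithmic factors. As in~\cite{CZ}, the rival sees neither the slate nor the user. Some restriction is necessary, since every user could have a different favorite response. A rival that draws $\ell$ responses in advance and then chooses among them, knowing the signal and $q$, has expected positive margin at most $\ell\cdot\Def$. Finally, our self-play analysis assumes exact multiplicative updates, and we have not run experiments with language models.

\appendix
\section{Missing Details in the Preliminaries}\label{app:pre}
\begin{proof}[Proof of Proposition~\ref{prop:norm}]
For the first bound, let the $u_i$ be the standard basis and let $v_j$ be the $j$th column.

Next suppose that $V_1,\dots,V_n$ take at most $2^h$ distinct values. Encode the values in increasing order by $h$-bit strings, and use an orthonormal basis indexed by binary strings. Let $u_i$ be the sum of the basis vectors of the $h$ nonempty prefixes of the code of $V_i$. To form $v_j$, take each nonempty prefix of the code of $V_j$ and flip its last bit. Add the resulting basis vector with sign $+$ if the original bit was $0$, and with sign $-$ otherwise. Only the first position at which two codes differ contributes to the inner product, so $\langle u_i,v_j\rangle=\sign(V_i-V_j)$. All vectors have norm $\sqrt h$, so this matrix has factorization norm at most $h$. Convexity gives the second bound.

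For the third bound, let $\lambda(x)=\max\{-1,\min\{1,x\}\}$. If $\tau$ is uniform on $[0,1]$, then
\[
\lambda(r-r')=\E\sign\big(\lfloor r+\tau\rfloor-\lfloor r'+\tau\rfloor\big).
\]
On $[0,H]$ this kernel thus has norm at most $\lceil\log_2(H+2)\rceil$. The odd function $f(x)=\tanh(x/2)-\lambda(x)$ and its derivative are square integrable. Its Fourier transform is therefore integrable, and $f(r-r')=\int w(\xi)\sin(\xi r-\xi r')\,d\xi$ with $\int|w|\le C$. Each sine is an inner product of unit vectors in the plane, so $f$ contributes at most $C$. Convexity extends the bound to mixtures.
\end{proof}

\section{Missing Proofs in Section 3}\label{app:limits}
\begin{proof}[Proof of Proposition~\ref{prop:mpne}]
Each user ranks $N$ ordinary responses uniformly at random and inserts $y^*$ just below the top $\lfloor\eta N\rfloor$. Let $\pi$ be uniform on the ordinary responses. In the game of~\cite{CZ}, a response is paid its probability of strictly beating the $k$ opposing samples. As $N\to\infty$, this tends to $1/(k+1)$ for each ordinary response and to $(1-\eta)^k$ for $y^*$. So $\pi$ is an equilibrium when $k$ and then $N$ are large. An uninformed selector outputs an ordinary response independently of the ranking, and that response beats $y^*$ with probability at most $\eta$.
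\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:borda}]
Let $|\Y|=2k$. The signal independently gives each response a role $\mathsf A$, $\mathsf B$ or $\mathsf C$, with probabilities $\frac14,\frac14,\frac12$. Given the signal, the user's order is $\mathsf A\succ\mathsf B\succ\mathsf C$ with probability $\frac35$ and $\mathsf B\succ\mathsf C\succ\mathsf A$ otherwise. Responses with the same role are ordered uniformly at random. Thus $\mathsf A$ beats both other roles by $\frac15$, and $\mathsf B$ beats $\mathsf C$ by $1$.

Fix a slate, and let $x$ be the fraction of its entries with role $\mathsf C$. The Borda score of role $\mathsf B$ exceeds that of role $\mathsf A$ by $x-\frac15$. By symmetry, $\Pr[x\ge\frac12]\ge\frac12$. Given which entries have role $\mathsf C$, either no other entry exists, or role $\mathsf B$ appears with probability at least $\frac12$. Hence the selected role differs from $\mathsf A$ with probability at least $\frac14$.

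Some $y$ is outside the slate with probability at least $\frac12$. Let $G$ be the signals that give $y$ role $\mathsf A$. On $G$ its margin is never negative, so $\Gap\ge\frac12\cdot\frac14\cdot\frac14\cdot\frac15$.
\end{proof}

\section{Missing Proofs in Section 4}\label{app:main}
\subsection{Two Tools for the Lower Bounds}
Define $\chi$ on $\mathbb Z_3$ by $\chi(0)=0$, $\chi(1)=1$ and $\chi(2)=-1$. Given a labeling $\phi:\Y\to\mathbb Z_3$, draw a uniform shift $\tau\in\mathbb Z_3$ and use the reward $r(y)=(\phi(y)+\tau)\bmod3$. This is a PL mixture with range $2$, and its margins are
\begin{equation}\label{eq:cycle}
a_0\,\chi(\phi(a)-\phi(b)),\qquad a_0=\tfrac13\big(2\tanh\tfrac12-\tanh1\big)\in(0,\tfrac13).
\end{equation}

The second tool is a standard change of measure.
\begin{lemma}\label{lem:bit}
Let $g$ be a fair bit, independent of all other parameters. An algorithm adaptively observes random signs, some of which are marked before they are drawn. Given the past and the other parameters, unmarked signs do not depend on $g$. Marked signs have mean in $[-\frac12,\frac12]$, and flipping $g$ changes that mean by at most $\rho$. Let $Q\in[0,1]$ be an output that is zero whenever more than $n$ signs are marked. If $\eta\le1/e$ and $n\rho^2\le1/(32\ln(1/\eta))$, then
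\[
\E[Q\one\{g=1\}]\le e\,\E[Q\one\{g=0\}]+\eta .
\]
\end{lemma}
\begin{proof}
Fix the other parameters. Let $\Lambda$ be the log-likelihood ratio of $g=1$ to $g=0$, summed over at most the first $n$ marked signs. Under $g=1$, each increment has absolute value at most $2\rho$ and conditional mean at most $2\rho^2$. Since $2n\rho^2\le\frac12$, the Azuma--Hoeffding inequality gives $\Pr[\Lambda>1\mid g=1]\le\exp(-1/(32n\rho^2))\le\eta$. When $Q>0$ and $\Lambda\le1$, the likelihood ratio of the whole transcript is at most $e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}
\paragraph{The population.}
Let $m=\lfloor k^{1/3}\rfloor$ and $\kappa=\ln m/(2k)$. For large $k$ we have $\kappa m\le1/(4m)$. The signal consists of a uniform index $j^*\in[m]$ and, given $j^*$, an independent role for each response:
\begin{itemize}
\item scissors $\mathsf S$, with probability $\frac14$;
\item paper $\mathsf P_j$, with probability $\frac1{4m}$ for each $j\in[m]$;
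\item special rock $\mathsf R_j$, with probability $\kappa$ for each $j\ne j^*$;
\item ordinary rock $\mathsf R$, with the remaining probability, which is at least $\frac14$.
\end{itemize}
Mix two instances of~\eqref{eq:cycle} with equal weights. The first labels all rocks $0$, all papers $1$ and scissors $2$. The second gives independent uniform labels to the roles $\mathsf R,\mathsf S,\mathsf P_1,\dots,\mathsf P_m$, and gives $\mathsf R_j$ the label of $\mathsf P_j$ plus one. In units of $a_0/2$, the resulting margins are those of rock--paper--scissors, except that $\mathsf R_j$ gains one extra unit against $\mathsf P_j$.

\paragraph{A good lottery must use $\mathsf P_{j^*}$.}
Fix a signal and any lottery $q$ on $\Y$. Let $r,p,s$ be its total masses on rocks, papers and scissors, and let $\Delta=\max\{r,p,s\}-\min\{r,p,s\}$. In the same units, the roles $\mathsf R,\mathsf S,\mathsf P_{j^*}$ have margins $s-p$, $p-r$ and $r-s$ over $q$. Their positive parts sum to $\Delta$. Role $\mathsf R_j$ has margin $s-p+q(\mathsf P_j)\ge q(\mathsf P_j)-\Delta$.

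Weight the positive parts by the role probabilities. Since $p\ge\frac13-\Delta$, the weighted sum is at least
\[
\frac{\Delta}{4m}+\kappa\sum_{j\ne j^*}\big(q(\mathsf P_j)-\Delta\big)
\ge\frac{\Delta}{4m}-\kappa m\Delta+\kappa\Big(\frac13-q(\mathsf P_{j^*})\Big)
\ge\kappa\Big(\frac13-q(\mathsf P_{j^*})\Big).
\]
Take $\Y$ so large that, with probability at least $0.99$, every role has frequency in $\Y$ at least half its probability. Apply the inequality to $\bar q_z=\E[q\mid z]$, where $q$ is now the selector's output. Because $\Gap=\max_y\E[M_z(y,\bar q_z)_+]$, averaging over $y$ gives
\begin{equation}\label{eq:gap}
\Gap\ge\frac{a_0\kappa}{4}\big(0.33-\E\,q(\mathsf P_{j^*})\big).
\end{equation}

\paragraph{The slate does not identify $j^*$.}
Fix a slate and reveal the roles of its members, which determine everything the selector sees. Let $J$ be the set of $j$ such that $\mathsf R_j$ is absent. Every $j\in J$ gives these roles the same likelihood, so $j^*$ is conditionally uniform on $J$. Therefore $\E\,q(\mathsf P_{j^*})\le\E[1/|J|]$.

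Given $j^*$, the count $|J|-1$ is a sum of $m-1$ pairwise negatively correlated indicators. Each has mean at least $(1-\kappa)^k\ge\frac12m^{-1/2}$. Chebyshev's inequality gives $\E[1/|J|]=O(m^{-1/2})$, uniformly over slates. Now~\eqref{eq:gap} yields $\Gap\ge c\kappa\ge c\ln k/k$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
Let $|\Y|=k^2$ and $\rho=(64k\ln k)^{-1/2}$. Give each response an independent fair bit $g_y$, and call it good if $g_y=1$ and bad otherwise. Independently for each unordered pair, let $M_z(a,b)=-M_z(b,a)$ be a sign with mean $\rho(g_a-g_b)$. The signal contains all these variables, but a slate-based selector sees only the signs within the slate.

Fix a slate. Apply Lemma~\ref{lem:bit} to each distinct member $b$, with $Q=q(b)$, $n=k$ and $\eta=k^{-2}$. Summing gives $\E\,q(\text{good})\le e\,\E\,q(\text{bad})+1/k$, so $\E\,q(\text{bad})\ge\frac15$ for large $k$. For $y$ outside the slate,
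\[
\E\big[\one\{g_y=1\}M_z(y,q)\big]=\tfrac\rho2\,\E\,q(\text{bad})\ge\tfrac\rho{10}.
\]
Under any policy, some $y$ belongs to the slate with probability at most $1/k$. Hence $\Gap\ge(1-\frac1k)\frac\rho{10}-\frac1k\ge c\rho$. \qed

\subsection{Proof of Proposition~\ref{prop:selfplay}}
Since $2^x\le1+x$ on $[0,1]$, the total weight grows by a factor of at most $1+\langle\pi_t,g_t\rangle$ in round $t$. Thus
\[
\ln2\cdot\max_y\sum_tg_t(y)\le\ln|\Y|+\sum_t\langle\pi_t,g_t\rangle .
\]
Theorem~\ref{thm:fresh} gives $\E\langle\pi_t,g_t\rangle\le\varepsilon$. The conditional mean of $g_t(y)$ given the past is $U(y,\pi_t)$, and $2^{-x}\le1-x/2$ on $[0,1]$. Hence
\[
L_y=\sum_t\big(\tfrac12U(y,\pi_t)-g_t(y)\ln2\big)
\]
satisfies $\E e^{L_y}\le1$, which implies $\E\max_yL_y\le\ln|\Y|$. Together these give
\[
\tfrac12\,\E\max_y\sum_tU(y,\pi_t)\le T\varepsilon+2\ln|\Y|.
\]
The maximum on the left is $T$ times the deficit of the final policy. \qed

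\section{Missing Proofs in Section 5}\label{app:once}
We prove Theorem~\ref{thm:once}(b).

\paragraph{The population.}
Let $d$ be large, $|\Y|=d^4$ and $\rho=1/d$. A user assigns to each response $y$ a uniform vector $\phi_y\in\mathbb Z_3^d$ and a fair bit $g_y$, all independent. Her margins are
\[
M_z(a,b)=\frac{a_0}{2d}\sum_{i=1}^d\chi\big(\phi_a(i)-\phi_b(i)\big)+\rho(g_a-g_b).
\]
This is a PL mixture with range $2$. With probability $\frac12$, use~\eqref{eq:cycle} with a uniform coordinate $i$. Otherwise use the reward $\beta g_y$, where $\tanh(\beta/2)=2\rho$. All margins lie in $[-\frac12,\frac12]$.

Let $\omega$ be the cube root of unity with positive imaginary part. Let $\Phi$ be the $d\times|\Y|$ matrix with entries $\omega^{\phi_y(i)}/\sqrt d$, whose columns have norm $1$.

\paragraph{Concentrated lotteries have large $\|\Phi q\|$.}
We use the restricted isometry theorem~\cite[Chapter~9]{FR}. Consider a $d\times N$ matrix with i.i.d.\ centered entries of unit variance, bounded by an absolute constant, and divide it by $\sqrt d$. If $d\ge Cs'\ln N$, then with probability at least $0.995$ it changes the norm of every $s'$-sparse vector by a factor in $[\frac12,\frac32]$.

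Apply this to $\sqrt2\operatorname{Re}\Phi$ and $\sqrt2\operatorname{Im}\Phi$. For $s=\lfloor cd/\ln d\rfloor\le d$, with probability at least $0.99$,
\[
\tfrac12\|x\|\le\|\Phi x\|\le\tfrac32\|x\|\qquad\text{for all real $145s$-sparse $x$.}
\]
On this event, take any lottery $q$ and any set $A$ with $|A|\le s$. Split the other coordinates, in decreasing order of mass, into blocks $A_1,A_2,\dots$ of size $144s$. Comparing each block with the previous one gives $\sum_{j\ge2}\|q_{A_j}\|\le1/(12\sqrt s)$. Therefore
\begin{equation}\label{eq:rip}
q(A)\le\sqrt s\,\|q_{A\cup A_1}\|\le2\sqrt s\Big(\|\Phi q\|+\frac{3}{24\sqrt s}\Big)\le2\sqrt d\,\|\Phi q\|+\frac14 .
\end{equation}

\paragraph{Few good responses can be recognized.}
Let $n=\lfloor d^2/(160\ln d)\rfloor$, and consider any procedure with $T\le sn/2$ and output $q$. Let $A$ be the set of responses involved in more than $n$ comparisons, so that $|A|\le s$. Call $b$ bad if $g_b=0$. Apply Lemma~\ref{lem:bit} to each $b\in\Y$, with $Q=q(b)\one\{b\notin A\}$ and $\eta=d^{-5}$. Summing gives
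\[
1\le\E\,q(A)+(1+e)\,\E\,q(\text{bad})+1/d .
\]
So either $\E\,q(\text{bad})\ge\frac1{10}$ or $\E\,q(A)\ge\frac12$. In the second case,~\eqref{eq:rip} gives $\E\|\Phi q\|\ge0.12/\sqrt d$. In both cases,
\begin{equation}\label{eq:two}
\E\Big[\frac{\|\Phi q\|}{\sqrt d}+\frac{q(\text{bad})}{d}\Big]\ge\frac1{10d}.
\end{equation}

\paragraph{An untested rival exploits both terms.}
Fix $y$. Condition on the procedure's randomness, on a transcript in which $y$ is never compared, and on the variables of all other responses. Then $q$ is fixed, while $(\phi_y,g_y)$ remains uniform. Let $q'$ be $q$ with coordinate $y$ set to zero. On the event $g_y=1$, the identity $\chi(x)=\frac2{\sqrt3}\operatorname{Im}\omega^x$ gives
\[
M_z(y,q)=\xi+\frac{q'(\text{bad})}{d},\qquad
\xi=\frac{a_0}{\sqrt{3d}}\sum_{i=1}^d\operatorname{Im}\Big(\omega^{\phi_y(i)}\,\overline{(\Phi q')_i}\Big).
\]
The summands are independent and centered, and $\E\xi^2=a_0^2\|\Phi q'\|^2/(6d)$. Each summand is bounded by $\sqrt2$ times its standard deviation, so $\E\xi^4\le3(\E\xi^2)^2$. H\"older's inequality then gives $\E\xi_+=\frac12\E|\xi|\ge c\|\Phi q'\|/\sqrt d$.

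For every $x\ge0$ we have $\E(\xi+x)_+\ge\max\{\E\xi_+,x\}$. The conditional expectation of $M_z(y,q)_+$ is therefore at least
\[
c\Big(\frac{\|\Phi q'\|}{\sqrt d}+\frac{q'(\text{bad})}{d}\Big)
\ge c\Big(\frac{\|\Phi q\|}{\sqrt d}+\frac{q(\text{bad})}{d}-2q(y)\Big).
\]
At least half of the responses are never compared, because $2T\le d^3$. Averaging over $y\in\Y$ and using~\eqref{eq:two}, the deficit is at least $c\big(\frac1{20d}-\frac2{d^4}\big)\ge c/d$.

This holds whenever $T\le sn/2$, and $sn/2$ is of order $d^3/\ln^2d$. Choosing $d$ to be a sufficiently small constant multiple of $1/\varepsilon$ completes the proof. \qed

\end{document}
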